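# How Determined Must an Index Be? First- and Second-Order Subtyping in a Model of Refinement Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refinement type system of Economou, Krishnaswami and Dunfield quantifies only over *value-determined* indexes. This syntactic condition guarantees that a value fixes its index uniquely. We ask whether uniqueness alone would do as well, taking as our test the complexity of semantic subtyping, that is, inclusion of denotations in their domain model. It would not.

For value-determined types, even when indexes may also be found by forcing thunks, inclusion is decidable if the only inductive types are singleton naturals. With all measures it defines exactly the arithmetical relations. When indexes are only required to be unique, inclusion defines exactly the relations of second-order arithmetic. At each type order $k\ge2$ it is $\Pi^1_k$-complete, and hardness needs only singleton naturals and equality constraints. Requiring indexes to depend continuously on values makes inhabitation first-order again, but subtyping remains $\Pi^1_1$-hard with singleton naturals and linear constraints, and fully second-order with measures.

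## 1 Introduction

"A subtype is a subset" is a good slogan, but a refinement type system usually proves only half of it: derivable subtyping implies inclusion. The other half requires us to know what the inclusion relation of the model is, and whether any rules could capture it.

Consider the system of Economou, Krishnaswami and Dunfield (2023), henceforth EKD. It refines call-by-push-value (Levy 2004) with indexes in the style of Dependent ML (Xi and Pfenning 1999). The type $\mathsf{Nat}(a)$ contains just the number $a$, the type ${\uparrow}P$ classifies computations that terminate with a value in $P$, and ${\downarrow}N$ classifies thunks. Here are three signatures for a function that returns the number it is given:

$$
\begin{aligned}
&\forall a.\ \mathsf{Nat}(a)\to{\uparrow}\mathsf{Nat}(a) &&(1)\\
&\forall a.\ {\downarrow}{\uparrow}\mathsf{Nat}(a)\to{\uparrow}\mathsf{Nat}(a) &&(2)\\
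&\forall a.\ {\downarrow}(\mathsf{Nat}(0)\to{\uparrow}\mathsf{Nat}(a))\to{\uparrow}\mathsf{Nat}(a) &&(3)
\end{aligned}
$$

EKD accept only (1). A quantified index must be *value-determined*: readable from a value without entering a thunk. The restriction lets their algorithm solve for indexes. Its semantic content is stated in their lemma on the soundness of value-determined indexes: if a value inhabits a type under two assignments, the assignments agree on those indexes.

The arguments in all three signatures have this uniqueness property. It is therefore tempting to regard the syntactic condition as a conservative approximation of uniqueness, and to expect better approximations to behave equally well.

We test this expectation on three successively larger classes. An index is *force-determined* if it can be read after forcing thunks, as in the call-by-name signature (2). It is *observable* if it is a continuous function of the value, as in (3). It is *unique* if it is any function of the value. The table gives the relations on natural numbers defined by inhabitation and by inclusion. "Measure-free" means that the only inductive types are the singletons $\mathsf{Nat}(t)$. Inside inductive types, indexes are always kept force-determined.

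| Indexes | Inhabitation, measure-free | Inclusion, measure-free | Inhabitation, all measures | Inclusion, all measures |
|---|---|---|---|---|
| value- or force-determined | Presburger | Presburger | arithmetical | arithmetical |
| observable | Presburger | at least $\Pi^1_1$ | arithmetical | analytical |
| unique, or unrestricted | analytical | analytical | analytical | analytical |

Every entry except "at least $\Pi^1_1$" is exact. By this measure, requiring uniqueness is no better than requiring nothing.

**Contributions.** We prove:

- For $k\ge2$, inclusion between unique types of order at most $k$ defines exactly the $\Pi^1_k$ relations. Hardness already holds for measure-free types with equality constraints (Theorem 6.4). This is our main result.
- For force-determined types, which include all of EKD's types, inclusion has an exact first-order characterization. It is decidable in the measure-free case (Theorem 5.3).
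- For observable types, inhabitation is first-order but inclusion is not (Theorems 7.1 and 7.2).

EKD's decidability and completeness theorems concern their declarative rules and are unaffected. The appendix contains the proofs.

## 2 Overview

**Quantifiers as intersections.** Indexes are erased at run time, so $\forall$ denotes an intersection and $\exists$ a union. An element of $\forall a.\,P(a)\to{\uparrow}R(a)$ is a single continuous function meeting infinitely many requirements. Uniqueness says that these requirements concern disjoint sets of arguments. To satisfy them independently, however, the function must tell those sets apart continuously.

**Reading indexes from data.** A force-determined index depends only on a finite *skeleton* of the value, in which functions are replaced by holes. Types can then be compared one skeleton at a time and one hole at a time. This needs only quantifiers over finite objects.

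**Probes.** Disjoint sets of arguments can accumulate at a common point. A continuous function must then give nearly the same answer near that point in all of them. We use this to impose infinitely many constraints on one function $X:\mathbb N^r\to\mathbb N$, so that inhabitation expresses "there exists $X$".

**Refuters.** To express "for all $W$", we ask for a functional that takes any $W$ and returns a finite witness against it. Probes check that the witnesses are correct. Each alternation of function quantifiers costs one type order.

## 3 Example: Ruling Out Infinite Descent

Write $\mathsf{Nat}(\vec x)$ for the product of the types $\mathsf{Nat}(x_i)$. For a proposition $\phi$ in $\vec u=u_1,\dots,u_r$, in $v$, and possibly in other variables, let

$$\mathsf{Fun}_r[\phi]={\downarrow}\forall\vec u.\ \mathsf{Nat}(\vec u)\to{\uparrow}\exists v.\ \mathsf{Nat}(v)\wedge\phi .$$

This type denotes the total functions $X:\mathbb N^r\to\mathbb N$ that *satisfy* $\phi$, meaning that $\phi$ holds whenever $v=X(\vec u)$. We abbreviate the proposition $\vec u=\vec t\Rightarrow v=y$ by $\vec t\mapsto y$.

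For a tuple $\vec c$ with first entry $m$, let

$$\mathsf{Probe}(\vec c)={\downarrow}\forall j.\ \mathsf{Nat}(j)\to{\uparrow}\exists\vec v.\ \mathsf{Nat}(\vec v)\wedge\big((j=m\wedge\vec v=\vec c)\vee(j\ne m\wedge\vec v=\vec0)\big).$$

Its only element is the sequence $Z_{\vec c}$ with value $\vec c$ at position $m$ and $\vec0$ elsewhere. Distinct tuples give distinct sequences. Both $\mathsf{Fun}$ and $\mathsf{Probe}$ are well-formed for EKD.

**Lemma 3.1 (Limit).** *Let $g$ be a continuous map from partial sequences to a flat domain, with $g(Z_{\vec0})\neq\bot$. There is $m\ge1$ such that $g(Z_{(m,\vec e)})=g(Z_{\vec0})$ for all $\vec e$.*

*Proof.* The sequence $Z_{\vec0}$ is the supremum of its finite initial segments, so $g$ is defined on one of them. Take $m\ge1$ beyond that segment. ∎

Now consider the type

$${\downarrow}\forall m,n.\ \mathsf{Probe}(m,n)\to{\uparrow}\exists y,y'.\ \mathsf{Fun}_1[(n\mapsto y)\wedge(n+1\mapsto y')]\wedge y'<y .$$

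Every index in it is unique. It asks, given a probe carrying $n$, for some sequence that decreases at position $n$. Each such request is easy to meet, and no two requests concern the same argument.

Nevertheless the type is empty. Suppose $f$ inhabits it, and put $X=f(Z_{\vec0})$. For each $n$, Lemma 3.1 gives $m$ such that $f(Z_{(m,n)})$ agrees with $X$ at $n$ and $n+1$. Hence $X$ decreases everywhere, which is impossible.

If $y'<y$ is replaced by another relation, the type is inhabited exactly when that relation has an infinite path. A path gives an inhabitant that ignores its argument.

## 4 Types and Their Meanings

### 4.1 Syntax

Index terms $t$ and propositions $\phi$ come from quantifier-free linear arithmetic over naturals, integers, booleans and pairs. We read subtraction on naturals as truncated. Variables range over $\mathbb N$ unless a sort is given. The types are EKD's:

$$
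\begin{aligned}
P,Q,R,S&::=1\mid0\mid P\times Q\mid P+Q\mid{\downarrow}N\mid\exists a{:}\tau.P\mid P\wedge\phi\mid\{\nu:\mu F\mid\mathsf{fold}\,\alpha\,\nu=t\}\\
N,M&::=P\to N\mid{\uparrow}P\mid\forall a{:}\tau.N\mid\phi\supset N
\end{aligned}
$$

In an inductive type, $F$ is a sum of products whose factors are recursive positions or *fields* of positive type. The algebra $\alpha$ defines a *measure*. It has no free variables and gives one index term per summand. That term may use the results at recursive positions and *packed* variables, which name the witnesses of a field's leading existential quantifiers. The singleton $\mathsf{Nat}(t)$ is the inductive type of unary numerals measured by their value.

The *erasure* of a type deletes everything about indexes. The *order* of $P\to N$ is $\max(\operatorname{ord}P+1,\operatorname{ord}N)$. Every other type has the maximum order of its components, or $0$ if it has none.

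### 4.2 Semantics

Each type $A$ has a chain-complete partial order $D_A$, depending only on its erasure. Products and disjoint sums are as usual, $D_{{\downarrow}N}=D_N$, and $D_{{\uparrow}P}=(D_P)_\bot$. Arrows denote continuous function spaces, and inductive types denote finite trees ordered fieldwise. We leave the inclusion $D_P\subseteq(D_P)_\bot$ implicit, and identify $D_{\mathsf{Nat}(t)}$ with discrete $\mathbb N$.

Under an index assignment $\delta$, a type denotes a set $[\![A]\!]_\delta\subseteq D_A$:

- Products and sums are componentwise, $\exists$ is union, and $\forall$ is intersection.
- $[\![{\downarrow}N]\!]=[\![N]\!]$, and $[\![{\uparrow}P]\!]=[\![P]\!]$, which excludes the new $\bot$.
- $[\![P\to N]\!]$ consists of the continuous functions mapping $[\![P]\!]$ into $[\![N]\!]$.
- $[\![P\wedge\phi]\!]$ is $[\![P]\!]$ if $\phi$ holds, and empty otherwise.
- $[\![\phi\supset N]\!]$ is $[\![N]\!]$ if $\phi$ holds, and $D_N$ otherwise.
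- An inductive type contains the trees whose fields lie in their types and whose measure is $t$.

By uncurrying, every negative type has a *block form* $\forall\vec a.\,P\to{\uparrow}R$. Here $\vec a$ collects the quantifiers before the final ${\uparrow}$, and $P$ is the product of the arguments conjoined with the guards. The isomorphism involved depends only on the erasure.

For types with free variables $\vec z$, the *inhabitation relation* of $A$ is $\{\vec z:[\![A]\!]\ne\emptyset\}$. The *subtyping relation* of types $A,B$ with equal erasures is $\{\vec z:[\![A]\!]\subseteq[\![B]\!]\}$.

A relation is *arithmetical* if it is first-order definable in $(\mathbb N,+,\times)$. It is *analytical* if it is definable when function quantifiers are also allowed. We use the standard closure, normal form and hierarchy theorems for the classes $\Sigma^1_k$ and $\Pi^1_k$ (Rogers 1967).

### 4.3 Degrees of determination

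EKD assign each type a set $\Xi$ of variables:

- It is empty for $1$, $0$ and both shifts.
- It is the union at $\times$ and $\to$, and the intersection at $+$.
- Propositions leave it unchanged, and a quantifier removes its variable.
- For an inductive type it is computed from the fields as for a sum of products, and $t$ is added if $t$ is a variable.

**Definition 4.1.** A type is *value-determined* if each quantified variable belongs to the $\Xi$ of its body. It is *force-determined* if this holds after changing one case to $\Xi({\downarrow}{\uparrow}P)=\Xi(P)$.

A *raw* type is any type whose inductive subterms are force-determined. This proviso makes packed witnesses unique (Lemma 5.1), so that measures are well defined.

**Definition 4.2.** Fix an assignment to the variables in scope. A subterm $\exists a.P$ gives a family of sets $[\![P]\!]$ indexed by $a$, and a block $\forall\vec a.\,P\to{\uparrow}R$ gives one indexed by $\vec a$. The quantifier or block is

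- *unique* if, for every assignment, the family is pairwise disjoint;
- *observable* if, for every assignment, some continuous map from $D_P$ to the flat domain of indexes takes each element of each member to that member's index.

A raw type is unique, or observable, if all its existential quantifiers and blocks are.

Value-determined types are force-determined, these are observable by Lemma 5.1, and observable types are unique.

## 5 Force-Determined Indexes

In an erased positive type, replace each outermost thunk of a function type by $1$. Elements of the resulting order-zero domain are *skeletons*. They are finite trees in which some thunks may be $\bot$. A value $V$ consists of its skeleton $\operatorname{sk}V$ and an arbitrary function $V_h$ at each of the skeleton's finitely many *holes* $h$. The map $\operatorname{sk}$ is continuous.

By induction on types, ascending chains in an order-zero domain are eventually constant. Monotone maps on such domains are therefore continuous.

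**Lemma 5.1 (Skeletons).** *Let $P$ be force-determined. One can construct:*

- *a decidable relation "$P$ accepts the skeleton $s$ under $\delta$";*
- *for accepted $s$, computable hole types $P_{s,h}$, each consisting of an assignment and a force-determined function type from a finite list;*
- *for each $a\in\Xi(P)$, a computable monotone map $\xi_a$ from skeletons to the flat domain of indexes, independent of $\delta$.*

*They satisfy:*

1. *$V\in[\![P]\!]_\delta$ iff $s=\operatorname{sk}V$ is accepted under $\delta$ and $V_h\in[\![P_{s,h}]\!]$ for every hole $h$.*
2. *If $s$ is accepted under $\delta$, then $\xi_a(s)=\delta(a)$.*

In the next lemma, types stand for their denotations under a fixed assignment.

**Lemma 5.2 (Function Types).** *Let $N=\forall\vec a.\,P\to{\uparrow}R$ and $M=\forall\vec b.\,Q\to{\uparrow}S$ be raw types with equal erasures, and let the block of $N$ be observable.*

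1. *$N$ is inhabited iff, for all $\vec a$, $R(\vec a)$ is inhabited whenever $P(\vec a)$ is.*
2. *If $N$ is inhabited, then $N\subseteq M$ iff for all $\vec b$ and $V\in Q(\vec b)$ there is $\vec a$ with $V\in P(\vec a)$ and $R(\vec a)\subseteq S(\vec b)$.*

Part (2) still quantifies over values. Lemma 5.1 reduces that to a quantifier over skeletons.

**Theorem 5.3 (First-Order Subtyping).** *For force-determined types, and also for value-determined types:*

1. *The inhabitation relations and the subtyping relations are both exactly the arithmetical relations.*
2. *For measure-free types, both are exactly the Presburger-definable relations.*

*The translations are effective. In particular, for measure-free types it is decidable whether an inclusion holds under all assignments satisfying given index propositions.*

## 6 Unique Indexes

**Lemma 6.1 (Upper Bound).** *For raw types of order at most $k$, where $k\ge1$, inhabitation is $\Sigma^1_k$ and subtyping is $\Pi^1_k$, uniformly in the types.*

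To match this bound we represent sets of functions by types. Fix the values of some parameters $\vec z$, which may occur in all propositions. The types constructed below do not depend on these values.

**Definition 6.2.** A *presentation of order $k$* of a set $\mathcal S$ of functions $\mathbb N^r\to\mathbb N$ gives, for each proposition $\phi(\vec u,v,\dots)$, a unique measure-free positive type $T[\phi]$ of order at most $k$. These types share one erasure, and there is a continuous map $\pi$ from their domain to $[\mathbb N^r\to\mathbb N_\bot]$ such that:

- **(a)** If $w\in[\![T[\phi]]\!]_\delta$, then $\pi(w)\in\mathcal S$ and $\pi(w)$ satisfies $\phi$ under $\delta$.
- **(b)** Each $X\in\mathcal S$ has a *name*: a single element that lies in $[\![T[\phi]]\!]_\delta$ whenever $X$ satisfies $\phi$ under $\delta$.

For example, $\mathsf{Fun}_r$ with the identity map presents the set of all functions at order $1$.

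**Lemma 6.3 (Quantifier Step).** *Let $\mathcal S$ have a presentation $T$ of order $k\ge1$. Let $\psi(\vec x,\vec y,\vec b)$ be a proposition, let $\vec t_i$ and $\vec s_j$ be tuples of index terms in $\vec x$, and put*

$$\Psi(X,W,\vec x)=\psi\big(\vec x,\ X(\vec t_1),\dots,X(\vec t_p),\ W(\vec s_1),\dots,W(\vec s_q)\big).$$

*Then $\mathcal S'=\{X:\mathbb N^r\to\mathbb N\mid\forall W\in\mathcal S.\ \exists\vec x.\ \Psi(X,W,\vec x)\}$ has a presentation of order $k+1$.*

With all bound variables fresh, the new presentation is

$$
\begin{aligned}
T'[\phi]&={\downarrow}\forall m,\vec x,\vec b.\ \mathsf{Probe}(m,\vec x,\vec b)\to{\uparrow}\exists\vec y.\ \mathsf{Fun}_r\big[\phi\wedge\textstyle\bigwedge_i(\vec t_i\mapsto y_i)\big]\times H,\\
H&={\downarrow}\Big(T\big[m\ne0\Rightarrow\textstyle\bigwedge_j(\vec s_j\mapsto b_j)\big]\to{\uparrow}\exists\vec o.\ \mathsf{Nat}(\vec o)\wedge\big((m\ne0\wedge\vec o=\vec x)\Rightarrow\psi(\vec x,\vec y,\vec b)\big)\Big).
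\end{aligned}
$$

On the zero probe, an inhabitant returns $X$ together with a refuter that terminates on every name. Each probe with $m\neq0$ checks one possible answer of the refuter.

**Theorem 6.4 (Second-Order Subtyping).** *Let $k\ge2$.*

1. *For unique measure-free types of order at most $k$, the inhabitation relations are exactly the $\Sigma^1_k$ relations, and the subtyping relations are exactly the $\Pi^1_k$ relations. The same holds with measures, and for raw types.*
2. *For closed raw types of order at most $k$, inhabitation is $\Sigma^1_k$-complete and subtyping is $\Pi^1_k$-complete under many-one reductions. The reductions are uniform in $k$. They produce only unique measure-free types whose propositions are Boolean combinations of equations between variables and numerals.*

**Corollary 6.5.**

1. *No subtyping system with analytical derivability is sound and complete for inclusion of unique measure-free types. This covers effective systems with an oracle for true first-order arithmetic.*
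2. *The set of closed unique measure-free types is not analytical. So no effective well-formedness judgment captures uniqueness exactly.*
3. *Some closed unique measure-free type of order at most $3$ is inhabited iff there is a real number outside Gödel's constructible universe.*

## 7 Observable Indexes

In Section 6, the only unobservable quantifiers are the blocks over probes. Excluding such blocks restores the logical reading of inhabitation.

**Theorem 7.1 (Observable Inhabitation).** *For raw types whose universal blocks are all observable, inhabitation relations are effectively arithmetical. For measure-free such types they are effectively Presburger-definable. This applies to all observable types, and to all unique types of order at most $1$.*

The bound $k\ge2$ in Theorem 6.4(1) is thus sharp for inhabitation of unique types.

Subtyping behaves differently. In an infinite list of tests, the position of the first failed test is observable. An inclusion can therefore say that every function fails some test.

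**Theorem 7.2 (Observable Subtyping).**

1. *Every $\Pi^1_1$ relation is the subtyping relation of two observable measure-free types of order $2$.*
2. *With measures, the subtyping relations of observable types are exactly the analytical relations.*

*In both parts the left-hand type can be taken value-determined.*

## 8 Related Work

**Index refinements.** EKD prove that their subtyping is sound for inclusion and that their algorithm is complete for their declarative rules. Economou (2024) develops the system further. Ferrarini, Vazou and Kavvos (2026) also prove subtyping sound for inclusion, and Tondwalkar, Kolosick and Jhala (2021) allow ghost quantifiers that are not tied to values. To our knowledge, the complexity of inclusion in EKD's model had not been determined.

Subtyping is known to be undecidable for recursive session types with Presburger indexes (Das and Pfenning 2020), and for types with polynomial indexes (Azevedo de Amorim et al. 2015). The types in Theorem 6.4(2) have no recursion beyond numerals and no arithmetic in their propositions, yet they reach every level of the analytical hierarchy.

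**Semantic subtyping and domain logics.** Frisch, Castagna and Benzaken (2008) decide inclusion for types with finite unions and intersections. Lakhani et al. (2022) give a decidable, semantically sound subtyping for call-by-push-value with recursive types. Lemma 5.2 has the shape familiar from this work, including its dependence on emptiness. Abramsky (1991) axiomatizes the compact open subsets of Scott domains. Riba and Kejikian (2025) and Riba and Donadille (2026) prove completeness of typing for larger classes of properties.

**Continuous functionals.** Kreisel (1959) and Normann (1981) connect total continuous functionals to the projective hierarchy. Totality at finite types is already expressible by value-determined measure-free types, whose inclusion is decidable. The complexity of membership therefore does not by itself explain our lower bounds.

We do borrow refuters from that theory. Appendix C.3 reproves a version of the Kreisel–Normann representation theorem using standard finite approximations, and what is new there is its expression by observable types. Probes use convergent sequences in the manner of Grilliot (1971). Halpern's (1991) $\Pi^1_1$-completeness theorem for Presburger arithmetic with a unary predicate is a precedent for the first level of our hierarchy.

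## 9 Conclusion and Future Work

Value-determinedness was introduced to make an algorithm work. It also keeps the subtyping relation of the model first-order, because it ties indexes to finite data. Forcing thunks preserves this property. Continuous dependence on values does not, and uniqueness alone admits all of second-order arithmetic.

We have not found the exact complexity of inclusion for observable measure-free types, or for unique types of order $1$. We have also not extended EKD's typing algorithm to force-determined indexes, although Theorem 5.3 suggests trying.

## Appendix A. Force-Determined Indexes

### A.1 Proof of Lemma 5.1

We use induction on $P$.

**Simple cases.** The type $0$ has no skeletons, and $1$ accepts its only one. A thunk ${\downarrow}N$ of function type accepts its only skeleton, with hole type $N$ under $\delta$. Products and sums accept componentwise, and $Q\wedge\phi$ accepts when $Q$ does and $\phi$ holds. The map $\xi_a$ is inherited from $Q$, from the first factor whose $\Xi$ contains $a$, or from the summand selected by the skeleton.

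**Case $\exists b.Q$.** Accept $s$ iff $d=\xi_b(s)\ne\bot$ and $Q$ accepts $s$ under $\delta,d/b$. Take the hole types and the remaining maps from $Q$. By (2) for $Q$, no other witness is possible, which gives (1).

**Case ${\downarrow}N$, where $N$ has no arguments.** Then $N=\phi_1\supset\dots\supset\phi_n\supset{\uparrow}Q$, since a quantifier here could not be determined.

If all guards hold, reject $\bot$ and treat a returned skeleton as $Q$ does. Otherwise accept every skeleton. Give each hole the type $\mathsf{ff}\supset N'$ under a default assignment, where $N'$ is the corresponding function type in $Q$. This type denotes its whole domain.

The set $\Xi$ is empty unless $n=0$. In that case $\xi_a$ is the strict extension of the map for $Q$.

**Inductive types.** Define $m(s)$ by running $\alpha$ on $s$, computing each packed variable by the appropriate map $\xi$ on its field. Put $m(s)=\bot$ if any of these is $\bot$. The map $m$ is monotone and computable. It is independent of $\delta$ because $\alpha$ is closed.

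Suppose every field of $V$ lies in its type. By induction, the packed witnesses are exactly the computed ones. So the measure of $V$ is well defined and equals $m(\operatorname{sk}V)$. Accordingly, accept $s$ iff all fields are accepted and $m(s)$ equals $t$ under $\delta$, with hole types taken from the fields.

If $a$ enters $\Xi$ through the fields, every summand has a field whose $\Xi$ contains $a$. Use the first such field at the root to define $\xi_a$. Otherwise $a$ is $t$, and we put $\xi_a=m$. ∎

### A.2 Proof of Lemma 5.2

First, every raw type denotes an upward-closed set, as EKD show for their types. All connectives other than inductive types visibly preserve upward closure. For inductive types, the fields stay in their types by induction, and the measure is unchanged because $m$ is monotone into a flat domain.

Let $\rho$ observe $\vec a$. Continuous functions $f_{\vec a}$ can be *glued* into the function $V\mapsto f_{\rho(V)}(V)$, taken to be $\bot$ when $\rho(V)=\bot$. The result is continuous, because $\rho$ is eventually constant along every chain.

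(1) Necessity is clear. For sufficiency, choose an element of $R(\vec a)$ whenever $P(\vec a)$ is inhabited, and glue the constant functions. Use $\bot$ for the other indexes.

(2) Sufficiency is clear. For necessity, let $f\in N\subseteq M$ and $V\in Q(\vec b)$.

Suppose $V$ lies in no $P(\vec a)$. By upward closure, neither does any $U\sqsubseteq V$. Change $f$ to $\bot$ on $\{U:U\sqsubseteq V\}$. That set is downward closed and closed under suprema of chains, so the new function is continuous. It lies in $N$ but not in $M$, a contradiction.

Hence $V\in P(\vec a)$ for some $\vec a$. Given $r\in R(\vec a)$, glue the constant $r$ at index $\vec a$ with $f$ at all other indexes. The result lies in $N$, hence in $M$, so $r\in S(\vec b)$. ∎

### A.3 Proof of Theorem 5.3

**Upper bounds.** Write $\mathrm{Inh}$ for inhabitation and $\mathrm{Sub}$ for inclusion, and define

$$
\begin{aligned}
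\mathrm{Inh}(P,s)&\iff P\text{ accepts }s\ \wedge\ \forall h.\ \mathrm{Inh}(P_{s,h}),\\
\mathrm{Sub}(P,Q,s)&\iff Q\text{ accepts }s\ \wedge\ \forall h.\ \mathrm{Sub}(P_{s,h},Q_{s,h}).
\end{aligned}
$$

By Lemma 5.1(1), the values of $P$ with an accepted skeleton $s$ form a product of hole types. A nonempty product is included in another exactly when each factor is. So, given $\mathrm{Inh}(P,s)$, the second formula says that all those values lie in $Q$.

For $N$ and $M$ as in Lemma 5.2, we obtain

$$
\begin{aligned}
\mathrm{Inh}(P)&\iff\exists s.\ \mathrm{Inh}(P,s),\\
\mathrm{Sub}(P,Q)&\iff\forall s.\ \mathrm{Inh}(P,s)\Rightarrow\mathrm{Sub}(P,Q,s),\\
\mathrm{Inh}(N)&\iff\forall\vec a.\ \mathrm{Inh}(P)\Rightarrow\mathrm{Inh}(R),\\
\mathrm{Sub}(N,M)&\iff\Big(\mathrm{Inh}(N)\Rightarrow\forall\vec b,s.\ \big(\mathrm{Inh}(Q,s)\Rightarrow\exists\vec a.\ \mathrm{Sub}(Q,P,s)\wedge\mathrm{Sub}(R,S)\big)\Big).
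\end{aligned}
$$

The last line uses Lemma 5.1(2): the tuple $\vec a$ in Lemma 5.2(2) depends only on $\operatorname{sk}V$. A negative type without arguments is handled as its thunk.

Each use of the last two lines passes to types with fewer arrows, except for the occurrence of $\mathrm{Inh}(N)$, which is expanded by the third line. Hole types come from finite lists. The recursion therefore produces finite formulas, and coding skeletons by numbers makes them arithmetical.

In the measure-free case, a skeleton is one of finitely many shapes together with a tuple of numbers. For a fixed shape, each $\xi_a$ is a coordinate or $\bot$. Acceptance and the choice of hole types are then given by index propositions, so the formulas are Presburger.

**Lower bounds.** For a first-order formula $\theta$, we define a value-determined type $T_\theta$ that is inhabited iff $\theta$ holds:

$$T_\phi=1\wedge\phi,\qquad T_{\theta\wedge\theta'}=T_\theta\times T_{\theta'},\qquad T_{\neg\theta}={\downarrow}(T_\theta\to{\uparrow}0),\qquad T_{\exists x.\theta}=\exists x.\ \mathsf{Nat}(x)\times T_\theta .$$

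This covers Presburger formulas without measures.

For $x\cdot y=z$, take lists with field type $\exists e.\,\mathsf{Nat}(e)\wedge e=y$, measured by length and sum. The algebra sends nil to $(0,0)$. It sends a cons with packed variable $e$ and recursive result $p$ to $(1+\pi_1p,\ e+\pi_2p)$. Requiring the measure to be $(x,z)$ gives a type inhabited iff $x\cdot y=z$.

Finally, $\theta$ holds iff $T_{\neg\theta}$ is included in $T_{\neg\theta}\wedge\mathsf{ff}$. ∎

## Appendix B. Unique Indexes

### B.1 Proof of Lemma 6.1

Each $D_A$ is a countable disjoint sum of effectively given Scott domains, by the usual closure of these under products, lifting and function spaces (Stoltenberg-Hansen et al. 1994). Represent an element by the set of codes of the compact elements below it. Being such a set is arithmetical. So are application, projections, case analysis and extraction of skeletons.

We show by induction on $A$ of order at most $k$ that "$V\in[\![A]\!]_\delta$" is $\Pi^1_{k-1}$, where $\Pi^1_0$ means arithmetical. This class is closed under conjunction, disjunction, number quantifiers and arithmetical substitution. That handles every connective except the arrow, using Lemma 5.1 for inductive types.

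Membership in $P\to N$ says

$$\forall V.\ V\notin[\![P]\!]\ \vee\ f(V)\in[\![N]\!].$$

If $k=1$, then $P$ has order $0$, and $V$ ranges over finite trees. If $k\ge2$, then $V\notin[\![P]\!]$ is $\Sigma^1_{k-2}$. In both cases the formula is $\Pi^1_{k-1}$.

One further quantifier over $V$ gives $\Sigma^1_k$ for inhabitation and $\Pi^1_k$ for inclusion. ∎

### B.2 Proof of Lemma 6.3

The erasure of $T'[\phi]$ is independent of $\phi$. Its order is at most $\max(2,k+1)=k+1$.

It is unique. Distinct tuples $(m,\vec x,\vec b)$ give distinct probes, and each $y_i$ is the value of the first component at $\vec t_i$. Every other quantifier is value-determined or belongs to an instance of $T$.

Let $\pi'(f)$ be the first component of $f(Z_{\vec0})$, or the nowhere-defined function if $f(Z_{\vec0})=\bot$. This map is continuous.

**Condition (a).** Let $f\in[\![T'[\phi]]\!]_\delta$ and $f(Z_{\vec0})=(X,h)$. Then $X$ is total and satisfies $\phi$.

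Let $W\in\mathcal S$ have name $w$. At $m=0$ the proposition in the argument type of $H$ is trivially true, so $w$ lies in that type. Hence $h(w)$ is some tuple $\vec x$. For this tuple, put $y_i=X(\vec t_i)$ and $b_j=W(\vec s_j)$.

Writing $f(Z)=(X_Z,h_Z)$, define

$$g(Z)=\big(X_Z(\vec t_1),\dots,X_Z(\vec t_p),\ h_Z(w)\big),$$

with $g(Z)=\bot$ unless all entries are defined. This is a continuous map into a flat domain, and $g(Z_{\vec0})=(\vec y,\vec x)$. By Lemma 3.1 there is $m\ge1$ such that $Z=Z_{(m,\vec x,\vec b)}$ also has $g(Z)=(\vec y,\vec x)$.

The pair $(X_Z,h_Z)$ lies in the result type for $(m,\vec x,\vec b)$. Its existential witness must be $\vec y$, because $X_Z(\vec t_i)=y_i$. By (b) for $T$ and the choice of $\vec b$, the name $w$ lies in the argument type of $H$. Since $m\ne0$ and $h_Z(w)=\vec x$, the result type of $H$ gives $\psi(\vec x,\vec y,\vec b)$. This is $\Psi(X,W,\vec x)$, so $X\in\mathcal S'$.

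**Condition (b).** Let $X\in\mathcal S'$. Define $h(w)$ by searching the tuples $\vec o$ in a fixed enumeration and returning the first with $\Psi(X,\pi(w),\vec o)$. The search diverges if it needs an undefined value of $\pi(w)$. Any answer depends on finitely many defined values of $\pi(w)$, so $h$ is continuous.

Take the constant function $Z\mapsto(X,h)$ as the name of $X$. Suppose $X$ satisfies $\phi$ under $\delta$. Given $(m,\vec x,\vec b)$, choose $y_i=X(\vec t_i)$. Then $X$ lies in the first factor of the result type.

Let $w$ lie in the argument type of $H$. By (a) for $T$, we have $W=\pi(w)\in\mathcal S$. So the search returns some $\vec o$ with $\Psi(X,W,\vec o)$. If $m\ne0$, then (a) also gives $W(\vec s_j)=b_j$. If moreover $\vec o=\vec x$, we obtain $\psi(\vec x,\vec y,\vec b)$. Thus $h$ lies in $H$. ∎

### B.3 Proof of Theorem 6.4

Consider second-order formulas over $\mathbb N$ in the index language, with function variables of any arity. Finitely many functions can be merged into one, using a numeral as a tag and zeros as padding.

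**Claim.** *For $j\ge1$, a set of functions defined by a $\Pi^1_j$ formula has a presentation of order $j+1$.*

For $j=1$, Skolemize the negation of the formula and merge the quantified functions. This gives $\forall W\,\exists\vec x$ followed by a quantifier-free formula. Name nested function arguments by further existential variables. The matrix now has the form $\Psi$ of Lemma 6.3, which we apply to the set of all functions $W$.

A $\Pi^1_{j+1}$ set has the form $\{X:\forall Y.\ (X,Y)\notin\mathcal G\}$ with $\mathcal G$ in $\Pi^1_j$. Let $\mathcal S$ consist of those $W$ whose sections $W(0,-,\vec0)$ and $W(1,-,\vec0)$ form a pair in $\mathcal G$. By induction, $\mathcal S$ has a presentation of order $j+1$. Our set is

$$\{X:\forall W\in\mathcal S.\ \exists\vec x.\ X(\vec x)\ne W(0,\vec x,\vec0)\},$$

so Lemma 6.3 proves the claim.

(1) A $\Sigma^1_k$ relation asserts that a $\Pi^1_{k-1}$ set with parameters $\vec z$ is nonempty. To remove multiplication, add a function to the outer existential block and require the recursion equations for multiplication. The claim gives a presentation $T$ of order $k$. By (a) and (b), $T[\mathsf{tt}]$ is inhabited iff the relation holds. It is included in $T[\mathsf{tt}]\wedge\mathsf{ff}$ iff the relation fails. Lemma 6.1 gives the converse bounds.

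(2) Given a $\Sigma^1_k$ sentence, quantify existentially over successor and addition as well. Require their recursion equations and Dedekind's axioms, which characterize arithmetic up to isomorphism. The induction axiom is $\Pi^1_1$, so for $k\ge2$ the sentence remains $\Sigma^1_k$. It now uses only equality, $0$ and function variables.

The construction above is effective and introduces only equations between variables and numerals. This gives hardness, and Lemma 6.1 gives membership. ∎

### B.4 Proof of Corollary 6.5

Truth in second-order arithmetic is not analytical. By Theorem 6.4(2), it reduces to inclusion of unique measure-free types, which gives (1).

If $T$ is a closed unique positive type and $a$ is fresh, then $\exists a.T$ is unique iff $T$ is empty. This gives (2).

The constructible reals form a $\Sigma^1_2$ set (Jech 2003, Chapter 25). The existence of a nonconstructible real is therefore $\Sigma^1_3$, which gives (3). ∎

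## Appendix C. Observable Indexes

### C.1 Proof of Theorem 7.1

Translate inhabitation by induction on types. Products, sums, assertions and existentials become the corresponding logical connectives. A thunk is inhabited iff its body is. Use Lemma 5.2(1) for blocks and Theorem 5.3 for inductive types. In the measure-free case, $\mathsf{Nat}(t)$ is always inhabited.

In a unique type of order at most $1$, the argument type of each block has order $0$. Its family consists of disjoint upward-closed sets. Send each value to its index, or to $\bot$ if it has none. This map is monotone, hence continuous, so the block is observable. ∎

### C.2 Proof of Theorem 7.2(1)

As in B.3, write the complement of the relation as

$$\exists X.\ \forall\vec x.\ \psi\big(\vec x,X(\vec t_1),\dots,X(\vec t_p)\big).$$

Order tuples by the sum of their entries, breaking ties lexicographically. This order $\preceq$ has type $\omega$ and is expressed by an index proposition. Let $\mathsf{Seq}$ be $\mathsf{Probe}$ with its proposition deleted, the type of all total sequences. Put

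$$
\begin{aligned}
A={}&{\downarrow}(\mathsf{Seq}\to{\uparrow}\mathsf{Fun}_r[\mathsf{tt}]),\\
B={}&\exists\vec c.\ {\downarrow}\forall m,\vec x.\ \big(\mathsf{Probe}(m,\vec x)\wedge(m,\vec x)\preceq\vec c\big)\to\\
&\qquad{\uparrow}\exists\vec y.\ \mathsf{Fun}_r\big[\textstyle\bigwedge_i(\vec t_i\mapsto y_i)\big]\wedge\big(\psi(\vec x,\vec y)\Leftrightarrow(m,\vec x)\ne\vec c\big).
\end{aligned}
$$

Say that $f\in[\![A]\!]$ *fails at* $(m,\vec x)$ if the function $f(Z_{(m,\vec x)})$ falsifies the matrix at $\vec x$. Then $f\in[\![B]\!]$ iff $f$ fails somewhere, the witness $\vec c$ being its first failure.

If $X$ satisfies the matrix everywhere, the constant function $Z\mapsto X$ never fails. Conversely, suppose $f$ never fails, and put $X=f(Z_{\vec0})$. For each $\vec x$, Lemma 3.1 gives $m$ such that $f(Z_{(m,\vec x)})$ agrees with $X$ at every $\vec t_i$. So $X$ satisfies the matrix everywhere. Hence $[\![A]\!]\subseteq[\![B]\!]$ iff the relation holds.

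It remains to give observers for $B$:

- For $\vec y$, evaluate the function at the $\vec t_i$.
- For $(m,\vec x)$, inspect the probe at all positions up to the sum of $\vec c$. Return the first nonzero value, or $\vec0$ if there is none.
- For $\vec c$, search for the first failure in the order $\preceq$. On the member indexed by $\vec c$, all calls made by this search terminate. ∎

### C.3 Proof of Theorem 7.2(2)

The upper bound is Lemma 6.1.

**Arithmetical guards.** For arithmetical $\theta$, the type ${\downarrow}(T_{\neg\theta}\to{\uparrow}0)$, with $T$ as in A.3, has a one-point domain and is inhabited iff $\theta$ holds. Replacing $T_{\neg\theta}$ by a closed instance of $T_{\neg\theta}\wedge\mathsf{ff}$ gives an always inhabited type with the same erasure.

Each pair of types constructed below uses finitely many formulas. Let $P\mathbin{\&}\theta$ be the product of $P$ with one factor per formula: of the first kind for $\theta$, and of the second kind for the others. Up to a fixed isomorphism it means "$P$ and $\theta$", and its erasure does not depend on $\theta$.

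**Finite approximations.** Define

$$\mathsf{Num}[\theta]=\exists v.\ \mathsf{Nat}(v)\mathbin{\&}\theta,\qquad K_0=\mathsf{Num}[\mathsf{tt}],\qquad K_{j+1}={\downarrow}\big((K_j\mathbin{\&}\mathsf{tt})\to{\uparrow}K_0\big).$$

These types are value-determined. Their domains are $D_0=\mathbb N$ and $D_{j+1}=[D_j\to\mathbb N_\bot]$. Call the elements of $[\![K_j]\!]$ *total of level $j$*.

Let $E^n_0=\{0,\dots,n\}$, and let $E^n_{j+1}$ be the finite set of functions $E^n_j\to E^n_0$, coded by numbers. Define maps $\mathrm{em}_n:E^n_j\to D_j$ and continuous maps $\mathrm{pr}_n:D_j\to(E^n_j)_\bot$. At level $0$ they are inclusion and $\min(-,n)$. At higher levels,

$$\mathrm{em}_n(e)(w)=e(\mathrm{pr}_nw),\qquad\mathrm{pr}_n(F)=\big(d\mapsto\min(F(\mathrm{em}_nd),n)\big),$$

each being $\bot$ unless all values used are defined. By induction, $\mathrm{em}_n e$ is total, $\mathrm{pr}_n$ is defined on total elements, and $\mathrm{pr}_n\mathrm{em}_ne=e$. Also $\mathrm{pr}_m\mathrm{em}_ne$ is computable from $m,n,e$. Write $w^n=\mathrm{em}_n\mathrm{pr}_nw$.

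**Convergence.** *If $F$ and $w$ are total of levels $j+1$ and $j$, then $F(w^n)=F(w)$ for all large $n$.*

We first prove the following by induction on the level. For compact $c$ and all large $n$, if $w\sqsupseteq c$ and $\mathrm{pr}_nw$ is defined, then $w^n$ and $c$ have an upper bound.

At level $0$, take $n\ge c$. At higher levels, $c$ is a finite join of step functions $c_i\mapsto v_i$. Take $n$ large enough for every $c_i$, and at least every $v_i$. Suppose $y\sqsupseteq c_i$ and $w^n(y)$ is defined. By induction, $y^n$ and $c_i$ have an upper bound $y'$. The value $w(y^n)$ is defined, so it equals $w(y')=v_i$. Hence $w^n(y)=v_i$. Thus $w^n$ and $c$ agree wherever both are defined, and their pointwise join bounds them.

Now choose a compact $c\sqsubseteq w$ with $F(c)=F(w)$. Since $F(w^n)$ is defined and, for large $n$, $w^n$ and $c$ have an upper bound, we get $F(w^n)=F(c)$.

**Types for approximations.** Let $\mathsf{In}_0(n,e)=\mathsf{Num}[\min(v,n)=e]$ and $\mathsf{Pt}_0(n,e)=\mathsf{Num}[v=e]$, and let

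$$
\begin{aligned}
\mathsf{In}_{j+1}(n,e)&={\downarrow}\forall d.\ \big(\mathsf{Pt}_j(n,d)\mathbin{\&}(d\in E^n_j)\big)\to{\uparrow}\mathsf{Num}[\min(v,n)=e(d)],\\
\mathsf{Pt}_{j+1}(n,e)&={\downarrow}\forall d.\ \big(\mathsf{In}_j(n,d)\mathbin{\&}(d\in E^n_j)\big)\to{\uparrow}\mathsf{Num}[v=e(d)].
\end{aligned}
$$

The types at level $j$ have the erasure of $K_j$. By induction, for $e\in E^n_j$,

$$[\![\mathsf{In}_j(n,e)]\!]=\{w:\mathrm{pr}_nw=e\},\qquad[\![\mathsf{Pt}_j(n,e)]\!]=\{w:w\sqsupseteq\mathrm{em}_ne\}.$$

Both blocks are observed by $\mathrm{pr}_n$.

**Traces.** Call total elements *equivalent* if all their projections agree. By convergence, total functionals respect equivalence.

At each level $k\ge1$, enumerate the elements $\mathrm{em}_nd$, keeping the first from each equivalence class. This gives *test points* $p_i=\mathrm{em}_{n_i}d_i$, with $i\mapsto(n_i,d_i)$ arithmetical. The constant function $u$ is equivalent to a test point $p_{\kappa(u)}$, with $\kappa$ arithmetical and injective.

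The *trace* of a total $F$ of level $k+1$ is the sequence $(F(p_i))_i$. For a finite sequence $\sigma$, coded by a number, the type

$$\mathsf{Tr}(\sigma)={\downarrow}\forall i,n,d.\ \big(\mathsf{Pt}_k(n,d)\mathbin{\&}(i<|\sigma|\wedge n=n_i\wedge d=d_i)\big)\to{\uparrow}\mathsf{Num}[v=\sigma_i]$$

denotes the $F$ with $F(p_i)=\sigma_i$ for all $i<|\sigma|$. Its block is observable, because finitely many projections distinguish these finitely many test points.

**Representation.** Fix a computable pairing $\langle-,-\rangle$ with projections $\mathrm{fst}$ and $\mathrm{snd}$. Consider a level $k\geq1$, an arithmetical set $C$ of finite sequences, and an arithmetical function $\iota:\mathbb N\to\mathbb N$. Call a total $F$ of level $k+1$ *good* if all initial segments of its trace lie in $C$, and put

$$X_F(u)=\mathrm{fst}\,F(p_{\iota(u)}).$$

Call a subset of $\mathbb N^{\mathbb N}$ *traced* if it has the form $\{X_F:F\text{ good}\}$. We show that every analytical set is traced. By the normal form theorem, three cases suffice.

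*Paths through a decidable tree.* Take $k=1$ and $\iota=\kappa$. Every $X$ equals $X_F$ for $F(w)=\langle X(w(0)),0\rangle$. Let $C$ require that the initial segment of $X_F$ read so far lies in the tree.

*Projection to even coordinates.* Replace $\iota(u)$ by $\iota(2u)$.

*Complement.* Let $\mathcal S$ be traced by $(k,C,\iota)$. Say that $2n$ *refutes $F$ for $X$* if the initial segment of length $n$ of the trace of $F$ is outside $C$. Say that $2u+1$ does so if $X_F(u)\ne X(u)$. Then $X\notin\mathcal S$ iff every total $F$ is refuted for $X$ by some number.

Move up one level and use $\kappa$ for $\iota$. Declare $G$ good if $\mathrm{snd}\,G(p)$ refutes $p$ for $X_G$ at every test point $p$ of level $k+1$. Each instance is an arithmetical condition on at most two entries of the trace of $G$, so this has the required form.

If $X\notin\mathcal S$, put

$$G(F)=\big\langle X(F(p_0)),\ \text{the least number refuting }F\text{ for }X\big\rangle,$$

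computing the second component by sequential search. Then $G$ is continuous, total and good, and $X_G=X$.

Conversely, let $G$ be good, let $F$ be total, and put $o=\mathrm{snd}\,G(F)$. Whether $o$ refutes $F$ for $X_G$ depends on finitely many entries of the trace of $F$. Each entry is a total functional of $F$. By convergence, some test point $p$ agrees with $F$ on those entries and has $G(p)=G(F)$. Since $o$ refutes $p$, it refutes $F$. Thus $X_G\notin\mathcal S$.

**The inclusion.** Let $\mathcal R$ be an analytical relation, and trace the set of sequences whose initial tuple lies outside $\mathcal R$. Obtain $C_{\vec z}$ from $C$ by also requiring that $X_F$ begin with $\vec z$, as far as the finite sequence shows.

Then $\mathcal R(\vec z)$ holds iff the trace of every total $F$ has an initial segment outside $C_{\vec z}$. Equivalently, $K_{k+1}\mathbin{\&}\mathsf{tt}$ is included in

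$$\exists\sigma.\ \mathsf{Tr}(\sigma)\mathbin{\&}\big(\sigma\notin C_{\vec z}\text{ and every proper prefix of }\sigma\text{ lies in }C_{\vec z}\big).$$

The index $\sigma$ is observed by evaluating $F(p_0),F(p_1),\dots$ until the sequence leaves $C_{\vec z}$. So this type is observable. ∎
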